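\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Beyond roots of the identity: phantom cycles and convergence\\
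of proximal steps for ergodic orders in Euclidean space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Consider finitely many proper closed convex functions on a finite-dimensional
Euclidean space, each bounded below, and apply their proximal mappings in an
arbitrary stationary ergodic order. We prove that the steps approach, in
probability and without any averaging in time, a stationary sequence that does
not depend on the starting point. For backward iterations the convergence is
almost sure. No minimizer, cycle or invariant measure is assumed, and the
iterates may tend to infinity. The limit is the gap vector of a reduced problem;
for the cyclic order it is the phantom gap vector of Bauschke and Wang. For
orders driven by an irreducible finite Markov chain, including independent
sampling and random reshuffling, the convergence holds in every $L^p$ with
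$p<\infty$. In the same setting we extend the geometry conjecture, and the
dichotomy between convergence to a cycle and escape to infinity, to all ergodic
orders.
\end{abstract}

\section{Introduction}

The geometry conjecture of Bauschke, Borwein and Lewis \cite{BBL} says that the
cycles of finitely many projections are described by an intersection of
translates of the underlying sets. It was proved by Alwadani, Bauschke, Revalski
and Wang \cite{ABRW}. Simons \cite{Sim} derived it from the fact that the cyclic
shift is a root of the identity, and Bauschke and Wang \cite{BW} developed his
approach for proximal mappings; see also \cite{ABW}. This theory produces a gap
vector even when there is no cycle. The \emph{phantom} gap vector is defined by
duality, and its construction depends on periodicity. Two questions arise. Does
it describe the steps that the algorithm really takes? Is there such an object
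when the mappings are not applied periodically?

\emph{Contributions.}
We answer both questions affirmatively for finitely many convex functions that
are bounded below on a finite-dimensional space, and for \emph{every} stationary
ergodic order.
\begin{enumerate}
\item There is a phantom cycle with a unique phantom gap vector
(Theorem~\ref{t:phantom}).
\item The last step of the algorithm converges to the phantom gap vector, almost
surely for backward iterations and in probability for forward iterations
(Theorem~\ref{t:main} and Corollary~\ref{c:forward}). This is the main result.
\item Classical cycles are translates of the phantom cycle. For projections, the
admissible translations form an intersection of translates of the sets. If there
is no classical cycle, the iterates tend to infinity in probability
(Theorem~\ref{t:geometry}).
\end{enumerate}
For example, the expected loss at the last iterate of stochastic gradient descent
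converges for every finite sum of convex losses that are bounded below and have
$\beta$-Lipschitz gradients, under independent sampling with a constant stepsize
at most $1/\beta$ (Corollary~\ref{c:loss}). We obtain no rate for the convergence
in (ii). Finite dimensionality is essential to our proof, and we do not know
whether (ii) holds for finite families in Hilbert space.

\emph{Notation and terminology.}
Our reference for convex analysis is \cite{BC}. From now on, $X$ is a
finite-dimensional Euclidean space, and $f_1,\dots,f_m$ are proper lower
semicontinuous convex functions on $X$ that are bounded below. Adding constants,
we take $f_i\geq0$. The symbols $\Box$, $\cl$, $\iota_C$ and $P_C$ stand for
infimal convolution, lower semicontinuous hull, indicator function and
projection. We call $\varphi\colon X\to[0,\infty)$ \emph{smooth} if it is convex
and has a $1$-Lipschitz gradient. The Moreau envelopes
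\[
F_i=f_i\Box\tfrac12\|\cdot\|^2
\]
are smooth, and $\Prox_{f_i}=\Id-\nabla F_i$. Conversely, every smooth function
is such an envelope \cite[Chapter~18]{BC}, so gradient steps are included. We set
$\Psi=\max_iF_i$. Intervals of times, such as $(t,t']$, consist of integers.

An \emph{order} is a sequence $a=(a_t)_{t\in\ZZ}$ in
$\Omega=\{1,\dots,m\}^{\ZZ}$. A \emph{trajectory} $(x_t)$ and its \emph{steps}
$(u_t)$ satisfy, from some starting time on,
\begin{equation}\label{e:traj}
x_t=\Prox_{f_{a_t}}x_{t-1},\qquad u_t=x_{t-1}-x_t=\nabla F_{a_t}(x_{t-1}).
\end{equation}
Let $(\theta a)_t=a_{t+1}$, and let $\PP$ be a $\theta$-invariant ergodic
probability measure on $\Omega$. Discarding unused functions, we assume that
$\PP(a_0=i)>0$ for all $i$. We call $\PP$ \emph{Markovian} if $a_t$ is a function
of the state at time $t$ of a stationary irreducible finite Markov chain.
Independent sampling is Markovian. So are the cyclic order and random
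reshuffling, when their phase is chosen uniformly.

\emph{Background and motivation.}
For measurable $z\colon\Omega\to X$, write $z_t=z\circ\theta^t$ and $Rz=z_{-1}$.
We call $z$ a \emph{(classical) cycle} of $(f_i)$ if
\begin{equation}\label{e:cycle}
z=\Prox_{f_{a_0}}Rz\quad\text{almost surely},
\end{equation}
and we then call $Rz-z$ its \emph{gap vector}. Thus a cycle is a stationary
trajectory. For the cyclic order, $\PP$ has $m$ atoms, $z$ is an element of
$X^m$, $R$ is the right shift, and \eqref{e:cycle} is the equation studied in
\cite{BW,Sim}. For an aperiodic order, $R$ is still an isometry of
$L^2(\Omega;X)$. However, no power of it is the identity and the range of $R-\Id$
is not closed, so the bounded inverse on which those papers rely is lost.

For independent sampling in Euclidean space, Hermer, Luke and Sturm proved that
iterates of averaged mappings converge in distribution \emph{provided that an
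invariant measure exists} \cite[Theorem~2.9]{HLS2}. They also showed that the
ergodic invariant measures are translates of one another \cite{HLS1}. For
projections onto finitely many affine subspaces, trajectories are bounded in any
order by a theorem of Meshulam \cite{Mes}; see \cite{BT} for a recent extension.
For general convex sets both boundedness and invariant measures can fail, and
this is the case that concerns us most.

Several of our tools have known antecedents. Comparing the last iterate with
earlier iterates is a standard device in stochastic optimization \cite{SZ}, where
Koren and Segal \cite{KS} raised the question of what is gained in fixed
dimension. Covering the sphere by caps, as in Lemma~\ref{l:exit}, is familiar
from the theory of self-contracted curves \cite{DDDL}. Lemma~\ref{l:reduction} is
a form of facial reduction \cite{BoWo}; a similar splitting was used for logistic
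regression in \cite{JT}. The phantom cycle is obtained from Edelstein's
asymptotic center \cite{Ede}.

\emph{Outline.}
Section~\ref{s:bound} contains a geometric lemma on last exits and a
deterministic bound for the last iterate. Phantom cycles are constructed in
Section~\ref{s:phantom}, and the convergence theorem is proved in
Section~\ref{s:convergence}. Section~\ref{s:classical} describes the classical
cycles and gives two limiting examples.

\section{Last exits and a bound for the last iterate}\label{s:bound}

We begin with standard estimates for a gradient step.

\begin{fact}\label{f:smooth}
Let $\varphi$ be smooth, let $x,c\in X$, and set $x^+=x-\nabla\varphi(x)$. Then:
\begin{enumerate}
\item $\|x-x^+\|^2\leq2\varphi(x)$, $\varphi(x^+)\leq\varphi(x)$, and
$\sqrt\varphi$ is $2^{-1/2}$-Lipschitz.
\item $\|x^+-c\|^2\leq\|x-c\|^2-\varphi(x)+6\varphi(c)$.
\end{enumerate}
\end{fact}
\begin{proof}
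(i): Use the descent lemma,
$0\leq\varphi(x^+)\leq\varphi(x)-\frac12\|\nabla\varphi(x)\|^2$. For the last
claim, differentiate $\sqrt{\varphi+\varepsilon}$ and let
$\varepsilon\downarrow0$.

(ii): Put $u=\nabla\varphi(x)$ and $v=\nabla\varphi(c)$. Smoothness gives
$\varphi(c)\geq\varphi(x)+\scal{u}{c-x}+\frac12\|u-v\|^2$. Hence
\[
\|x^+-c\|^2-\|x-c\|^2\leq2\varphi(c)-2\varphi(x)+2\scal uv.
\]
By (i), $2\scal uv\leq4\sqrt{\varphi(x)\varphi(c)}\leq\varphi(x)+4\varphi(c)$.
\end{proof}

In particular, suppose that $z_s=z_{s-1}-\nabla\varphi_s(z_{s-1})$ with smooth
functions $\varphi_s$, and put $D_s=\varphi_s(z_{s-1})$. For every smooth
$\varphi$ and $t\leq t'$,
\begin{equation}\label{e:move}
\big|\sqrt{\varphi(z_{t'})}-\sqrt{\varphi(z_t)}\big|
\leq\frac{\|z_{t'}-z_t\|}{\sqrt2}
\leq\sum_{t<s\leq t'}\sqrt{D_s}
\leq\Big((t'-t)\sum_{t<s\leq t'}D_s\Big)^{1/2}.
\end{equation}

The next lemma will be used twice. It limits the number of nested sets that a
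sequence can leave if, after each last exit, it is drawn toward the smaller sets.
Put
\[
J=5\cdot7^{\dim X}+1.
\]

\begin{lemma}[last exits]\label{l:exit}
Let $T$ be a finite set of integers with maximum $0$, let $(z_t)_{t\in T}$ be a
family in $X$, and let $U_1\subseteq\dots\subseteq U_J$ be subsets of $X$.
Suppose that some $z_t$ lies in $U_1$, and let $t_j$ be the last $t\in T$ with
$z_t\in U_j$. Suppose also that, for each $j\in\{2,\dots,J\}$, there is
$E_j\geq0$ such that
\begin{equation}\label{e:exit}
\|z_t-c\|^2\leq\|z_{t_j}-c\|^2+E_j
\quad\text{and}\quad
\|z_0-c\|^2\leq\|z_{t_j}-c\|^2-E_j
\end{equation}
for all $c\in U_{j-1}$ and all $t\in T$ with $t\geq t_j$. Then $z_0\in U_J$.
\end{lemma}
\begin{proof}
Suppose that $z_0\notin U_J$. Then the vectors $p_j=z_{t_j}-z_0$ are nonzero. Let
$i<j\leq l$ and take $c=z_{t_i}$. The second inequality in \eqref{e:exit} gives
$\|p_i\|\leq\|p_j-p_i\|$ and $E_j\leq\|p_j-p_i\|^2$. Since $t_l\geq t_j$, we
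conclude, using also the first inequality, that
\begin{equation}\label{e:points}
2\scal{p_i}{p_j}\leq\|p_j\|^2
\quad\text{and}\quad
\|p_l-p_i\|\leq2\|p_j-p_i\|.
\end{equation}
The unit sphere is covered by at most $7^{\dim X}$ balls of radius $1/3$.
Therefore six of the $p_j$, say $q_1,\dots,q_6$ in their original order, have
directions in the same ball. These directions have pairwise inner products at
least $3/4$. The first part of \eqref{e:points} now gives
$\|q_{k+1}\|\geq\frac32\|q_k\|$, and so $\|q_6\|>5\|q_2\|$. The second part gives
$\|q_6\|\leq3\|q_1\|+2\|q_2\|\leq4\|q_2\|$. This is a contradiction.
\end{proof}

\begin{definition}
An interval of times is \emph{complete} for the order $a$ if every index
$1,\dots,m$ occurs in it. An integer $K\geq1$ is \emph{admissible} for $a$ if,
for every $k\geq1$, the interval $(-kK,0]$ contains $k$ disjoint complete
intervals of length at most $K$. The least admissible integer is denoted by
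$K(a)$, with $K(a)=\infty$ if there is none.
\end{definition}

\begin{lemma}\label{l:K}
$K(a)<\infty$ almost surely. If $\PP$ is Markovian, then $K(a)$ has moments of
all orders.
\end{lemma}
\begin{proof}
By ergodicity, there is $\ell$ such that $(0,\ell]$ is complete with positive
probability. By Birkhoff's theorem, there is $\delta>0$ such that almost surely,
for all large $n$, the interval $(-n,0]$ contains at least $\delta n$ complete
intervals of length $\ell$. Among them we can choose at least $\delta n/\ell$
disjoint ones. Hence all large $K$ are admissible.

In the Markovian case the reversed chain is irreducible. Choose $\ell$ so that,
from any state, it visits all states in the next $\ell$ steps with probability at
least $1/2$. Among $q$ consecutive intervals of length $\ell$, the number of
complete ones then stochastically dominates a binomial variable with parameters
$q$ and $1/2$. For $K\geq8\ell$, Hoeffding's inequality with
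$q=\lfloor kK/\ell\rfloor$ gives
$\PP(K(a)>K)\leq\sum_{k\geq1}\exp(-kK/(16\ell))$.
\end{proof}

\begin{theorem}\label{t:bound}
Let $K$ be admissible for the order $a$, let $n\geq1$, and let
$(x_t)_{-n\leq t\leq0}$ be a trajectory. Then, for every $c\in X$,
\[
\Psi(x_0)\leq4(24K^2)^J\Big(\Psi(c)+\frac{\|x_{-n}-c\|^2}{n}\Big).
\]
\end{theorem}
\begin{proof}
Put $D_s=F_{a_s}(x_{s-1})$. By Fact~\ref{f:smooth}(i) we have
$F_{a_s}(x_s)\leq D_s$. Together with \eqref{e:move}, this shows that
$\Psi(x_{t'})\leq K\sum_{t<s\leq t'}D_s$ for every complete interval $(t,t']$ of
length at most $K$.

Let $\lambda>0$ and $-n\leq t<0$, and suppose that $\Psi(x_s)>\lambda$ for all
$s\in(t,0]$. If $|t|\geq K$, then $(t,0]$ contains at least $|t|/(2K)$ disjoint
complete intervals of length at most $K$. Therefore
\begin{equation}\label{e:diss}
\sum_{t<s\leq0}D_s\geq\frac{\lambda|t|}{2K^2}.
\end{equation}
This inequality also holds if $|t|<K$, $\Psi(x_t)\leq\lambda$ and
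$\Psi(x_0)>4\lambda$, because \eqref{e:move} then gives
$\lambda\leq|t|\sum_{t<s\leq0}D_s$.

Take $\lambda_0>\Psi(c)+\|x_{-n}-c\|^2/n$. Put $\lambda_j=(24K^2)^j\lambda_0$ and
$U_j=\{\Psi\leq\lambda_j\}$. We first show that the trajectory visits $U_1$. If
$n<K$, then $\Psi(x_{-n})\leq2\Psi(c)+\|x_{-n}-c\|^2\leq\lambda_1$. If $n\geq K$
and there were no visit, then Fact~\ref{f:smooth}(ii) and \eqref{e:diss} would
give
\[
0\leq\|x_{-n}-c\|^2+6n\Psi(c)-12n\lambda_0<0.
\]

Now suppose that $\Psi(x_0)>4\lambda_J$, and let $t_j<0$ be the time of the last
visit to $U_j$. By \eqref{e:diss},
$\sum_{t_j<s\leq0}D_s\geq12\lambda_{j-1}|t_j|$. Summing Fact~\ref{f:smooth}(ii),
we obtain \eqref{e:exit} with $E_j=6\lambda_{j-1}|t_j|$. Lemma~\ref{l:exit}
yields $x_0\in U_J$, a contradiction. Thus $\Psi(x_0)\leq4\lambda_J$, and we let
$\lambda_0$ decrease to its lower bound.
\end{proof}

\begin{remark}
The proof uses admissibility only for $kK\leq n$. It therefore applies at every
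time to an almost cyclic order, that is, one in which all intervals of some fixed
length are complete. Since $\|u_t\|^2\leq2\Psi(x_{t-1})$, the steps are then
bounded, and they tend to zero if $\inf\Psi=0$. For projections, this last
condition does not require the sets to have a common point.
\end{remark}

\section{Facial reduction and phantom cycles}\label{s:phantom}

We next remove the directions in which the iterates can escape. This construction
does not involve the order.

\begin{lemma}\label{l:reduction}
There is a linear subspace $V$ of $X$ such that the functions
$G_i=F_i\Box\iota_{V^\perp}$ have the following properties:
\begin{enumerate}
\item There is a sequence $(w_k)$ in $V^\perp$ such that
$F_i(\cdot+w_k)\to G_i$ locally uniformly for every $i$.
\item $G_i$ is smooth, $G_i\leq F_i$, and $\nabla G_i$ takes its values in $V$.
\item There are $\gamma>0$, $C_0\geq0$ and a finite set
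$\cB\subseteq\{1,\dots,m\}\times V$ such that $G_i\geq\scal{b}{\cdot}-C_0$ for
all $(i,b)\in\cB$, and
\[
\max_{(i,b)\in\cB}\scal bx\geq\gamma\|P_Vx\|\quad\text{for all }x\in X.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Property (i) holds for $V=X$. Choose $V$ of least dimension with this property.
Then (ii) holds, since a locally uniform limit of smooth functions is smooth and
$G_i$ is invariant under translations by $V^\perp$.

Suppose that some unit vector $v\in V$ satisfies $\scal{\nabla G_i(y)}v\leq0$ for
all $i$ and $y$. As $\tau\to\infty$, each $G_i(\cdot+\tau v)$ then decreases to
$F_i\Box\iota_{V^\perp+\RR v}$. The convergence is locally uniform because all
these functions are finite and convex. A diagonal argument gives (i) for
$V\cap v^\perp$, contrary to minimality.

Hence, for each unit vector $v\in V$, there are $i$ and $y$ such that
$b=\nabla G_i(y)$ satisfies $\scal bv>0$. This $b$ is the slope of an affine
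minorant of $G_i$. Compactness of the unit sphere of $V$ gives (iii). If
$V=\{0\}$, take $\cB=\{(1,0)\}$.
\end{proof}

Fix any $V$ with these properties. The function $G_i$ is the Moreau envelope of
\[
g_i=\cl(f_i\Box\iota_{V^\perp}).
\]
When $f_i=\iota_{C_i}$, the function $g_i$ is the indicator of
$\overline{C_i+V^\perp}$.

\begin{definition}
A \emph{phantom cycle} of $(f_i)$ is a classical cycle of $(g_i)$. Its gap vector
is called a \emph{phantom gap vector} of $(f_i)$.
\end{definition}

We shall repeatedly use the following observation: a real stationary sequence
that is almost surely monotone is almost surely constant in time.

\begin{theorem}\label{t:phantom}
There is a phantom cycle $e\colon\Omega\to V$ that depends only on
$(a_t)_{t\leq0}$. Any two phantom cycles differ almost surely by a constant
vector, so the phantom gap vector $d=Re-e$ is unique. If $\PP$ is Markovian, then
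$e$ has moments of all orders.
\end{theorem}
\begin{proof}
Let $y^n(a)=\Prox_{g_{a_0}}\cdots\Prox_{g_{a_{-n+1}}}0\in V$. Apply
Theorem~\ref{t:bound} to $(g_i)$ with $c=0$. By Lemma~\ref{l:reduction}(iii),
\[
\sup_n\|y^n(a)\|\leq C\,K(a)^{2J}
\]
for some constant $C$. The right side is almost surely finite by Lemma~\ref{l:K}.

The function $y\mapsto\limsup_n\|y^n(a)-y\|^2$ is finite and strongly convex on
$V$. Let $e(a)$ be its unique minimizer and $\varrho(a)$ its minimum. Both are
measurable, since $e(a)$ is the limit of approximate minimizers chosen from a
fixed countable dense set. Moreover $\|e\|\leq2\sup_n\|y^n\|$, which gives the
claim about moments.

Since $y^{n+1}(\theta a)=\Prox_{g_{a_1}}y^n(a)$, nonexpansiveness yields
\[
\varrho(\theta a)\leq\limsup_n\|y^{n}(\theta a)-\Prox_{g_{a_1}}e(a)\|^2\leq\varrho(a).
\]
By stationarity, equality holds almost surely. Uniqueness of the minimizer gives
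$e(\theta a)=\Prox_{g_{a_1}}e(a)$, so $e$ is a phantom cycle.

Let $e'$ be another one. Then $\|e_t-e'_t\|$ is stationary and nonincreasing,
hence constant in time. Firm nonexpansiveness gives $e_t-e_t'=e_{t-1}-e_{t-1}'$.
By ergodicity, $e-e'$ is almost surely constant.
\end{proof}

\begin{remark}
For the cyclic order, $d$ is the phantom gap vector of \cite{BW}. To see this, put
$f=f_1\oplus\dots\oplus f_m$, $g=g_1\oplus\dots\oplus g_m$ and
$Y=\{y\in X^m\mid\sum_iy_i=0\}$. For $y\in Y\cap\dom f^*$ and $x\in V^\perp$,
\[
\scal{y_i}{x+w_k}\leq F_i(x+w_k)+f_i^*(y_i)+\tfrac12\|y_i\|^2.
\]
Taking $x=0$ and using $\sum_iy_i=0$, we see that $\scal{y_i}{w_k}$ is bounded.
Letting $k\to\infty$ shows that $\scal{y_i}{\cdot}$ is bounded above on
$V^\perp$, so $y_i\in V$. As $g_i^*=f_i^*+\iota_V$, it follows that
$g^*+\iota_Y=f^*+\iota_Y$. Since $d\in Y\cap\partial g(e)$, we get
$P_Ye\in\partial(f^*+\iota_Y)(d)$ and $d=(R-\Id)P_Ye$. These relations
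characterize the pair in \cite[Lemma~3.1]{BW}.
\end{remark}

\section{Convergence to the phantom gap vector}\label{s:convergence}

Fix $e$ and $d$ as in Theorem~\ref{t:phantom}, so that
$d_t=e_{t-1}-e_t=\nabla G_{a_t}(e_{t-1})$. For $y\in V$, define
\[
h_{i,y}(z)=F_i(y+z)-G_i(y)-\scal{\nabla G_i(y)}{z},
\qquad h_t=h_{a_t,e_{t-1}}.
\]
These functions are nonnegative because $F_i\geq G_i$ and $G_i$ is convex. Hence
they are smooth. In this section we write $z_t=x_t-e_t$ for a trajectory $(x_t)$.
Then
\begin{equation}\label{e:centered}
z_t=z_{t-1}-\nabla h_t(z_{t-1})
\quad\text{and}\quad
u_t-d_t=z_{t-1}-z_t.
\end{equation}

Let $\cS\subseteq\{1,\dots,m\}\times V$ be the support of the law of
$(a_0,e_{-1})$. For $r\in\NN=\{1,2,\dots\}$, put
\[
L_r=\big\{z\in X\mid h_{i,y}(z)\leq r^{-2}
\text{ for all }(i,y)\in\cS\text{ with }\|y\|\leq r\big\}.
\]
The sets $L_r$ are closed and decrease with $r$. Each is nonempty, because it
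contains $w_k$ for large $k$. Their intersection may be empty. We shall show
that, as the starting time recedes, $z_0$ eventually lies in each of them.

\subsection{The level sets}

\begin{lemma}\label{l:compact}
The following hold:
\begin{enumerate}
\item Let $(c_k)$ be a sequence in $X$ such that $h_{i,y}(c_k)\to0$ for all
$(i,y)$ in a dense subset of $\cS$. Then $\|P_Vc_k\|$ and $\Psi(c_k)$ are bounded,
and for every $r$ we have $c_k\in L_r$ for all large $k$.
\item There are $r_0\in\NN$ and $C_1\geq0$ such that $\|P_Vc\|\leq C_1$ and
$\Psi(c)\leq C_1$ for all $c\in L_{r_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We use the identity
\begin{equation}\label{e:hid}
\scal{\nabla G_i(y)}{P_Vc_k}=F_i(y+c_k)-G_i(y)-h_{i,y}(c_k).
\end{equation}
Suppose that, along a subsequence, $\|P_Vc_k\|\to\infty$ and
$P_Vc_k/\|P_Vc_k\|\to v$. Choose $(j,b)\in\cB$ with $\scal bv\geq\gamma$. Divide
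\eqref{e:hid} by $\|P_Vc_k\|$, and use $F_i\geq0$ and
$F_j\geq\scal b\cdot-C_0$. On the dense subset we obtain
$\scal{\nabla G_i(y)}v\geq0$, with the stronger lower bound $\gamma$ when $i=j$.
By continuity, the same holds on $\cS$. Thus the stationary sequence
$\scal{e_t}v$ is nonincreasing, and it decreases strictly whenever $a_t=j$. This
is impossible, so $(P_Vc_k)$ is bounded.

For each $i$, the dense subset contains a pair $(i,y_i)$, and \eqref{e:hid} shows
that $F_i(y_i+c_k)$ is bounded. By Fact~\ref{f:smooth}(i), the functions
$F_i(\cdot+c_k)$ and their gradients are bounded on bounded sets, uniformly in
$k$. In particular, $\Psi(c_k)$ is bounded. By \eqref{e:hid} again, the functions
$y\mapsto h_{i,y}(c_k)$ are equicontinuous on bounded sets. They therefore tend
to zero uniformly on bounded subsets of $\cS$.

(ii): Otherwise there are $c_k\in L_k$ with $\|P_Vc_k\|+\Psi(c_k)\to\infty$,
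which contradicts (i).
\end{proof}

\subsection{A Fej\'er inequality with small errors}

Applying Fact~\ref{f:smooth}(ii) to \eqref{e:centered} produces the errors
$6h_t(c)$. For $c\in L_r$ they are small when $\|e_{t-1}\|\leq r$, but we have no
control of their mean during large excursions of $e$. On those excursions we
shall compare $x_t$ with $c$, rather than with $e_t+c$.

Choose $M>0$ with $\PP(\|e_0\|\leq M)>0$, and an integer $q\geq8M/\gamma$. By
ergodicity, we can fix $\ell$ so large that the event
\[
B=\big\{\|e_0\|\leq M,\text{ and every index occurs at least $q$ times
in each of }(-\ell,0]\text{ and }(0,\ell]\big\}
\]
has positive probability. Call $t$ a \emph{marker} if $\theta^ta\in B$. A
\emph{block} is an interval $(t,t']$ between consecutive markers; almost surely
the blocks partition $\ZZ$. A block is \emph{$r$-good} if $\|e_s\|\leq r$ for
$t\leq s\leq t'$, and \emph{$r$-bad} otherwise. Let $\chi_r(s)$ be $1$ if $s$
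lies in an $r$-bad block, and $0$ otherwise. The sequence $\chi_r$ is stationary,
and $\chi_r(s)\downarrow0$ as $r\to\infty$.

\begin{lemma}\label{l:fejer}
There are $r_1\geq r_0$ and $C_2\geq0$ such that, almost surely, the following
holds. For all $r\geq r_1$, all $c\in L_r$, all markers $t\leq t'$ and every
trajectory on $[t,t']$,
\begin{equation}\label{e:fejer}
\|z_{t'}-c\|^2\leq\|z_t-c\|^2+\sum_{t<s\leq t'}\big(\varepsilon_r(s)-\Delta_r(s)\big),
\end{equation}
where
\[
\varepsilon_r(s)=6r^{-2}+C_2\chi_r(s)
\quad\text{and}\quad
\Delta_r(s)=(1-\chi_r(s))\,h_s(z_{s-1}).
\]
\end{lemma}
\begin{proof}
It suffices to treat a single block. For an $r$-good block, sum
Fact~\ref{f:smooth}(ii) with $\varphi=h_s$.

At a marker $t$ we have $\|e_t\|\leq M$. So there is a constant $r_1\geq r_0$
such that $\|e_s\|\leq r_1$ for $t\leq s\leq t+\ell$. Consequently, for
$r\geq r_1$, an $r$-bad block $(t,t']$ has length at least $\ell$. Consider such
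a block, and put $D=\sum_{t<s\leq t'}F_{a_s}(x_{s-1})$. Fact~\ref{f:smooth}(ii)
and Lemma~\ref{l:compact}(ii) give
\begin{equation}\label{e:frozen}
\|x_{t'}-c\|^2\leq\|x_t-c\|^2-D+6C_1(t'-t).
\end{equation}
Let $\tau\in\{t,t'\}$. Since $e_\tau\in V$ and $\|e_\tau\|\leq M$,
\begin{equation}\label{e:switch}
\big|\|z_\tau-c\|^2-\|x_\tau-c\|^2\big|\leq2M\|P_Vx_\tau\|+2MC_1+M^2.
\end{equation}
Choose $(i,b)\in\cB$ with $\scal b{x_\tau}\geq\gamma\|P_Vx_\tau\|$. Among the
$\ell$ times of the block at the end $\tau$, at least $q$ times $s$ satisfy
$a_s=i$. For each of them, \eqref{e:move} gives
$\|x_{s-1}-x_\tau\|\leq\sqrt{2\ell D}$. Since $F_i\geq\scal b\cdot-C_0$, we obtain
\[
D\geq q\big(\gamma\|P_Vx_\tau\|-\|b\|\sqrt{2\ell D}-C_0\big)
\geq8M\|P_Vx_\tau\|-D-\tfrac12q^2\|b\|^2\ell-qC_0.
\]
Thus $2M\|P_Vx_\tau\|\leq D/2+C$, where $C$ depends only on $q$, $\ell$, $\cB$
and $C_0$. Insert this bound into \eqref{e:switch} at both ends of the block, and
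combine the result with \eqref{e:frozen}. The terms in $D$ cancel, leaving
\[
\|z_{t'}-c\|^2\leq\|z_t-c\|^2+C_2(t'-t),
\qquad C_2=6C_1+2(C+2MC_1+M^2).\qedhere
\]
\end{proof}

The constant $C_2$ does not depend on $r$, so the mean of $\varepsilon_r$ tends
to zero. The next lemma gives a lower bound for $\Delta_r$ away from a fixed
level set.

\begin{lemma}\label{l:detect}
For every $\rho\in\NN$, there are $k,k'\in\NN$ and an event $A_\rho\subseteq B$
of positive probability with the following property. If $\theta^ta\in A_\rho$,
then every trajectory with $z_t\notin L_\rho$ satisfies
\[
\sum_{t<s\leq t+k}\Delta_r(s)\geq\frac1k\quad\text{for all }r\geq k'.
\]
\end{lemma}
\begin{proof}
By ergodicity, the sequence $(a_s,e_{s-1})_{s\geq1}$ is dense in $\cS$ for almost
every $a$. Fix such an $a$. We claim that, for some $k$,
\begin{equation}\label{e:detect}
\sum_{s=1}^kh_s(z_{s-1})\geq\frac1k
\quad\text{for every trajectory with }z_0\notin L_\rho.
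\end{equation}
Otherwise, for each $k$ there is an initial value $z_0=c_k\notin L_\rho$ for
which this sum is less than $1/k$. By \eqref{e:move}, $h_s(c_k)\leq s/k$ for
$1\leq s\leq k$. Lemma~\ref{l:compact}(i) then gives $c_k\in L_\rho$ for large
$k$, a contradiction.

Condition \eqref{e:detect} is measurable in $a$, since it can be tested on a
countable dense subset of the open set $X\setminus L_\rho$. Hence, for some $k$,
it holds on a subset of $B$ of positive probability. Intersect this subset with
the event that $\chi_{k'}$ vanishes on $(0,k]$. For large $k'$ the intersection
still has positive probability, and we take it as $A_\rho$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{t:main}
Let $X$ be finite-dimensional, let $f_1,\dots,f_m$ be proper, lower
semicontinuous, convex and bounded below, and let $\PP$ be stationary and
ergodic. Then almost every order $a$ has the following property. Let $(\xi_n)$ be
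any sequence in $X$ with $\|\xi_n\|=o(\sqrt n)$, and let $(x_t^n)_{t\geq-n}$ be
the trajectory with $x^n_{-n}=\xi_n$, with steps $u^n_t$. Then, for every
$t\in\ZZ$:
\begin{enumerate}
\item For every $r\in\NN$, we have $x_t^n-e_t\in L_r$ for all large $n$.
\item $u_t^n\to d_t$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on a shift-invariant set of full measure on which the following hold: $e$
satisfies its cycle equation, all $(a_s,e_{s-1})$ lie in $\cS$,
Lemma~\ref{l:fejer} applies, and the backward Birkhoff averages for the countably
many events $B$, $A_\rho$ and $\{\chi_r(0)=1\}$ converge to their probabilities.
Fix $a$ in this set. From here on, constants may depend on $a$.

We first prove (i) at a marker, which we may shift to time $0$. Fix an integer
$\rho\geq r_1$. We must show that $x_0^n-e_0\in L_\rho$ for large $n$.

\emph{Step 1: the errors are uniformly small.} We claim that
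\begin{equation}\label{e:errors}
\lim_{r\to\infty}\ \sup_{t<0}\ \frac1{|t|}\sum_{t<s\leq0}\varepsilon_r(s)=0.
\end{equation}
Given $\delta>0$, choose $r$ with $\EE\chi_r(0)<\delta$. There is $N$ such that
the average of $\chi_r$ over $(t,0]$ is less than $\delta$ whenever $|t|\geq N$.
This remains true when $r$ is increased. For large $r$, $\chi_r$ also vanishes on
$(-N,0]$. This proves \eqref{e:errors}.

\emph{Step 2: passing from one level to a finer one.} Let $\sigma\geq2\rho$ be an
integer. We claim that there are $\eta>0$ and integers $N\geq1$ and
$r\geq\sigma$ with the following property. Let $t<0$ be a marker, and consider a
trajectory on $[t,0]$ such that
\begin{itemize}
\item $z_0\notin L_\rho$,
\item $z_s\notin L_\sigma$ for every marker $s\in(t,0]$, and
\item $|t|\geq N$ or $z_t\in L_\sigma$.
\end{itemize}
Then
\begin{equation}\label{e:balance}
\sum_{t<s\leq0}\Delta_r(s)\geq2\eta|t|
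\quad\text{and}\quad
\sum_{t<s\leq0}\varepsilon_r(s)\leq\eta|t|.
\end{equation}

To prove this, take $k$, $k'$ and $A_\sigma$ from Lemma~\ref{l:detect}. Choose
$N$ such that, whenever $|t|\geq N$, at least $\PP(A_\sigma)|t|/2$ times
$s\in(t,-k]$ satisfy $\theta^sa\in A_\sigma$. These times are markers, so
Lemma~\ref{l:detect} applies to each interval $(s,s+k]$. Every time belongs to at
most $k$ such intervals. Hence, for $|t|\geq N$ and $r\geq k'$,
\[
\sum_{t<s\leq0}\Delta_r(s)\geq\frac{\PP(A_\sigma)}{2k^2}\,|t|.
\]
If $|t|<N$, then $z_t\in L_{2\rho}$ and $z_0\notin L_\rho$. So, for some
$(i,y)\in\cS$, we have
$\sqrt{h_{i,y}(z_0)}-\sqrt{h_{i,y}(z_t)}\geq1/(2\rho)$. For all $r$ so large that
$\chi_r$ vanishes on $(-N,0]$, inequality \eqref{e:move} gives
\[
\sum_{t<s\leq0}\Delta_r(s)\geq\frac1{4\rho^2|t|}\geq\frac{|t|}{4\rho^2N^2}.
\]
Thus the first inequality in \eqref{e:balance} holds for some $\eta>0$ and all
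large $r$. The second holds for large $r$ by \eqref{e:errors}.

Put $\rho_J=2\rho$. For $j=J,J-1,\dots,1$, apply this step with $\sigma=\rho_j$,
and call the resulting numbers $\eta_j$, $N_j$ and $\rho_{j-1}$. The sets
$U_j=L_{\rho_j}$ satisfy
$U_0\subseteq U_1\subseteq\dots\subseteq U_J\subseteq L_\rho$. None of these
objects depends on $n$.

\emph{Step 3: the trajectory visits $U_1$.} Suppose that $n$ is large and that
$z_t=x^n_t-e_t$ satisfies $z_0\notin L_\rho$. Let $T$ be the set of markers in
$[-n,0]$, and put $\tau=\min T$. The markers have a positive asymptotic density,
so $\tau+n=o(n)$. Fix $c\in U_0$, independently of $n$. By
Fact~\ref{f:smooth}(ii),
\[
\|x^n_\tau-c\|^2\leq\|\xi_n-c\|^2+6\Psi(c)(\tau+n)=o(n).
\]
Since $\|e_\tau\|\leq M$, also $\|z_\tau-c\|^2=o(n)$. If no $z_t$ with $t\in T$
belonged to $U_1$, then \eqref{e:fejer} and \eqref{e:balance} would give
$0\leq\|z_\tau-c\|^2-\eta_1|\tau|$. This is false for large $n$.

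\emph{Step 4: last exits.} Let $t_j$ be the last $t\in T$ with $z_t\in U_j$. Then
$t_j<0$, and Step~2 applies with $\sigma=\rho_j$ and $t=t_j$. By \eqref{e:fejer}
with $r=\rho_{j-1}$ and by \eqref{e:balance}, the inequalities \eqref{e:exit}
hold with $E_j=\eta_j|t_j|$. Lemma~\ref{l:exit} gives
$z_0\in U_J\subseteq L_\rho$, a contradiction. This proves (i) at every marker.

Finally, suppose that (i) holds at time $t-1$. Then
$h_{i,y}(x^n_{t-1}-e_{t-1})\to0$ for all $(i,y)\in\cS$. By \eqref{e:centered} and
Fact~\ref{f:smooth}(i), it follows that $u^n_t\to d_t$ and that
$h_{i,y}(x^n_t-e_t)\to0$ on $\cS$. Lemma~\ref{l:compact}(i) gives (i) at time
$t$. Every time is preceded by a marker, so induction completes the proof.
\end{proof}

\begin{corollary}\label{c:forward}
Under the assumptions of Theorem~\ref{t:main}, let $(x_n)_{n\geq0}$ be the
trajectory with a given initial point $x_0=x\in X$. Then
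\[
u_n-d_n\to0\quad\text{in probability}.
\]
In particular, $u_n$ converges in distribution, and the limit does not depend on
$x$. If $\PP$ is Markovian, then $\EE\|u_n-d_n\|^p\to0$ for every
$p\in[1,\infty)$.
\end{corollary}
\begin{proof}
Take $\xi_n=x$ in Theorem~\ref{t:main}. By stationarity, $u_n-d_n$ has the same
law as $u^n_0-d_0$, which tends to zero almost surely. Theorem~\ref{t:bound} with
$c=x$ gives
\begin{equation}\label{e:dominate}
\Psi(x^n_t)\leq4\big(24K(\theta^ta)^2\big)^J\Psi(x)\quad\text{for }t\geq-n.
\end{equation}
Since $\|u_0^n\|^2\leq2\Psi(x^n_{-1})$, the last claim follows from
Lemma~\ref{l:K} and dominated convergence.
\end{proof}

\begin{corollary}\label{c:loss}
In Corollary~\ref{c:forward}, suppose that the $a_t$ are independent, and put
$F=\sum_i\PP(a_0=i)F_i$. Then $\EE F(x_n)\to\EE G_{a_0}(e_{-1})<\infty$.
\end{corollary}
\begin{proof}
Take $\xi_n=x$ and put $z^n_t=x^n_t-e_t$. By independence and stationarity,
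\[
\EE F(x_{n-1})=\EE F_{a_0}(x^n_{-1})
=\EE h_0(z^n_{-1})+\EE G_{a_0}(e_{-1})+\EE\scal{d_0}{P_Vz^n_{-1}}.
\]
By \eqref{e:dominate}, Lemma~\ref{l:reduction}(iii) and Theorem~\ref{t:phantom},
the variables $\Psi(x^n_t)$ and $\|P_Vz^n_t\|$ are bounded, uniformly in $n$, by
a stationary sequence with moments of all orders. Dominated convergence gives
$\EE h_0(z^n_{-1})\to0$. It also gives $P_V(z^n_{-1}-z^n_{-k})\to0$ in $L^2$ for
each $k\geq1$. As $z^n_{-k}$ depends only on $(a_t)_{t\leq-k}$, we get
\[
\limsup_n\big|\EE\scal{d_0}{P_Vz^n_{-1}}\big|
\leq C\,\big\|\EE[d_0\mid(a_t)_{t\leq-k}]\big\|_{L^2},
\]
with $C$ independent of $k$. By reverse martingale convergence and Kolmogorov's
zero--one law, the right side tends to $C\|\EE d_0\|=0$ as $k\to\infty$.
\end{proof}

\section{Classical cycles: geometry and dichotomy}\label{s:classical}

The classical cycles are governed by the closed convex set
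\[
L_\infty=\bigcap_{r\in\NN}L_r
=\{c\in X\mid h_{i,y}(c)=0\text{ for all }(i,y)\in\cS\}.
\]
Part (ii) of the next theorem is the geometry conjecture for ergodic orders.

\begin{theorem}\label{t:geometry}
Under the assumptions of Theorem~\ref{t:main}, let $(x_n)_{n\geq0}$ be the
trajectory with a given initial point. Then the following hold:
\begin{enumerate}
\item Up to null sets, the classical cycles of $(f_i)$ are exactly the maps $e+c$
with $c\in L_\infty$.
\item Suppose that $f_i=\iota_{C_i}$ for nonempty closed convex sets $C_i$, and
let $\cS'$ be the support of the law of $(a_0,e_0)$. Then
\[
L_\infty=\bigcap_{(i,y)\in\cS'}(C_i-y).
\]
\item If $L_\infty\neq\varnothing$, then $x_n-e_n$ converges almost surely to a
random point of $L_\infty$.
\item If $L_\infty=\varnothing$, then $\|x_n\|\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): A point $c\in L_\infty$ almost surely minimizes every $h_t$. So $e+c$ is a
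cycle by \eqref{e:centered}. Conversely, let $z$ be a cycle, and choose $M'$ with
$\PP(\|z\|\leq M')>0$. Put $\xi_n=z_{-n}$ if $\|z_{-n}\|\leq M'$, and $\xi_n=0$
otherwise. Almost surely the first case occurs infinitely often, and for those
$n$ we have $x^n_t=z_t$. Theorem~\ref{t:main} gives $z-e\in L_\infty$ and
$Rz-z=d$. Thus $z-e$ is invariant, and hence almost surely constant.

(ii): The intersection consists of the points $c$ such that $e_0+c\in C_{a_0}$
almost surely. By (i), it contains $L_\infty$. Conversely, for such a point $c$,
\[
F_{a_t}(e_{t-1}+c)\leq\tfrac12\|d_t\|^2=G_{a_t}(e_{t-1}).
\]
Therefore $0\leq h_t(c)\leq\scal{e_t-e_{t-1}}c$. The stationary sequence
$\scal{e_t}c$ is thus nondecreasing, and hence constant in time. So $h_0(c)=0$
almost surely. By continuity of $h_{i,y}(c)$ in $y$, we get $c\in L_\infty$.

(iii): By (i) and nonexpansiveness, $\|x_n-e_n-c\|$ is nonincreasing for every
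$c\in L_\infty$. In particular, $(x_n-e_n)$ is bounded. By
Theorem~\ref{t:main}(i) and stationarity, there are $n_k\uparrow\infty$ with
$\PP(x_{n_k}-e_{n_k}\notin L_k)\leq2^{-k}$. By the Borel--Cantelli lemma,
$(x_n-e_n)$ almost surely has a cluster point in $L_\infty$. The distance to that
point is nonincreasing, so the whole sequence converges to it.

(iv): By Theorem~\ref{t:main}(i), every cluster point of $(x^n_0-e_0)_n$ lies in
$L_\infty$. Hence $\|x^n_0\|\to\infty$ almost surely. When $\xi_n=x_0$, the
vectors $x_0^n$ and $x_n$ have the same law.
\end{proof}

In case (iii), the forward steps satisfy $u_n-d_n\to0$ almost surely. Without
classical cycles this can fail, even for independent sampling in the plane.

\begin{example}
Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and
unbounded, with $\psi(\beta)=o(\log\log\beta)$. On $X=\RR^2$, define
\[
f_1(\alpha,\beta)=\exp(-\alpha),\qquad
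f_2=\iota_{\{0\}\times\RR},\qquad
f_3=\iota_{\{(\alpha,\beta)\,\mid\,\beta\geq0,\ \alpha\leq\psi(\beta)\}}.
\]
Sample the indices independently and uniformly. The subspace $V=\RR\times\{0\}$
has the properties in Lemma~\ref{l:reduction}, with $G_3=0$. Thus $d_n=0$
whenever $a_n=3$.

By the Borel--Cantelli lemma, almost surely, for all large $k$, the word
$2,1,\dots,1,3$ with $k$ ones occurs within $(4^k,2\cdot4^k]$. Just before its
last letter, the first coordinate $\alpha$ of the iterate satisfies
$\alpha\geq k\exp(-\alpha)$. Hence $\alpha\geq\frac12\log k$. On the other hand,
Fact~\ref{f:smooth}(ii) gives $\|x_n\|=O(\sqrt n)$. So just after the last
letter, the first coordinate is at most $\psi(O(2^k))=o(\log k)$. Therefore
$\limsup_n\|u_n-d_n\|=\infty$ almost surely.
\end{example}

Our last example shows that the two finiteness assumptions cannot both be
dropped. The generating function calculation is in the spirit of \cite{KM}.

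\begin{example}
Let $W$ act on the Hilbert sum of countably many planes by rotating the $j$th
plane through the angle $\vartheta_j=2^{-j^2}$. Let $v$ be a unit vector whose
$j$th component has squared norm $\mu_j=\vartheta_j/\sum_i\vartheta_i$. The
strong closure of $\{W^t\mid t\in\ZZ\}$ is a compact group. Choose $Q$ in it
according to Haar measure, and put $v_t=W^tQv$. The hyperplanes
$C_t=\{x\mid\scal{v_t}x=1\}$ form a stationary ergodic sequence, and all of them
lie at distance one from the origin.

Let $x_0=0$ and $x_t=P_{C_t}x_{t-1}=x_{t-1}+\alpha_tv_t$. Then
$\sum_{s=1}^t\alpha_s\scal{W^{t-s}v}v=1$, so the numbers $\alpha_t$ are not
random. They are $O(\sqrt t)$, because $\|x_t\|^2\leq t$. For $0<r<1$, we obtain
\[
(1-r)\sum_{t\geq1}\alpha_tr^t=\frac{2r}{1+\Pi(r)},
\qquad
\Pi(r)=\sum_j\frac{\mu_j(1-r^2)}{1-2r\cos\vartheta_j+r^2}.
\]
For small $\delta=1-r$, the sum $\Pi(r)$ is comparable to
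$\sum_j\vartheta_j\delta/(\delta^2+\vartheta_j^2)$. It stays away from zero along
$\delta=\vartheta_j$, and it tends to zero along
$\delta=\sqrt{\vartheta_j\vartheta_{j+1}}$. Hence $(\alpha_t)$ has no limit, not
even in the Abel sense. Since $\scal{u_t}{v_t}=-\alpha_t$, no sequence $(d_t)$
that is jointly stationary with $(v_t)$ satisfies $u_t-d_t\to0$ in probability.
\end{example}

\end{document}
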